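# Ranked Acyclicity: A Complete Hierarchy of coNP Conditions for Skolem Chase Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Baget, Garreau, Mugnier and Rocher (2014) combined position graphs with unifiers to obtain conditions for chase termination that can be tested in coNP. We define a strictly increasing sequence of conditions $rk_1, rk_2,\dots$. Each is coNP-complete on arbitrary existential rules, and their union is exactly the class of rule sets whose skolem chase halts on all facts. The first level strictly contains their class $swa^U$, read in the form that is sound for the skolem chase, and is not contained in model-faithful acyclicity. On predicates of arity at most $k$, level $k$ also contains their refinement $swa^{U+}$ and model-summarizing acyclicity, and it decides skolem chase termination for linear rules and for constant-free sticky rules. The arity restriction cannot be dropped for $swa^{U+}$ unless NP = PSPACE. Letting the parameters grow with the input gives a 2EXPTIME condition that strictly contains model-faithful acyclicity.

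## 1 Introduction

*Existential rules* are Horn rules whose heads may introduce new individuals. They serve both as an ontology language and as database constraints. Queries over such rules can be answered by forward chaining, known as the *chase*, provided that it stops. Whether the skolem chase stops on all sets of facts is undecidable (Gogacz and Marcinkowski 2014), so one relies on sufficient conditions, called acyclicity notions.

Baget et al. (2014) extend a position-based notion $Y$ to a notion $Y^U$ that takes unifiers into account. Their main result is that $Y^U$ is strictly more general, still ensures termination, and is coNP-complete when $Y$ is in coNP. The largest such class in their paper is $swa^U$, which they refine further to $swa^{U+}$. All their classes lie within model-faithful acyclicity ($mfa$), which is 2EXPTIME-complete (Cuenca Grau et al. 2013). The bounded classes of Zhang, Zhang and You (2015) go beyond $mfa$, but they too are tested by running the chase.

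We ask how much of skolem chase termination can be recognized at the cost of $swa^U$, and whether the same method can also improve the expensive notions.

*1. A complete hierarchy in coNP.* We define classes $rk(d,k)$, which bound the depth of a term according to what is seen at $k$ places within the top $d$ layers of a rule application. We write $rk_k$ for $rk(k,k)$. Theorems 1, 2, 3 and 5 show that

$$swa^U\subsetneq rk_1\subsetneq rk_2\subsetneq\cdots,\qquad \bigcup_k rk_k=\text{skolem-finite},$$

and that every $rk_k$ is coNP-complete, with no restriction on arities or on the size of rules. Each of these inclusions is witnessed by a rule set outside $mfa$. Section 3 fixes the reading of $swa^U$ and $swa^{U+}$ to which our comparisons refer.

*2. The strength of a fixed level.* Completeness alone could be obtained by running the chase for $n^k$ steps, but no level of that hierarchy contains even weak acyclicity. In contrast, on arity at most $k$, the class $rk(1,k)$ contains $swa^{U+}$, the modular version $msa^D$ of model-summarizing acyclicity, and *all* skolem-finite sets that are linear, or sticky and constant-free (Theorem 4). Without the arity bound, every sound condition containing $swa^{U+}$ is PSPACE-hard (Proposition 1). This corrects the coNP bound announced for that refinement.

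*3. The expensive notions.* Without a bound on $k$, the same test strictly extends $msa^D$ in EXPTIME and $mfa$ in 2EXPTIME (Corollary 2). For constant-free rules, a variant strictly extends restricted $mfa$ in 2EXPTIME (Corollary 3).

## 2 Preliminaries

### Existential rules

A rule has the form $B\to H$, where the body $B$ and the head $H$ are finite sets of function-free atoms without equality. Constants are allowed. Variables common to $B$ and $H$ are *frontier* variables, and the other variables of $H$ are *existential*.

Throughout, $\mathcal R$ is a finite set of rules that share no variables, and $n\ge2$ is its number of symbol occurrences. An existential variable $z$ belongs to a rule $R_z$. It has a Skolem symbol $f_z$, with one argument for each frontier variable of $R_z$.

Ground terms are built from the Skolem symbols and infinitely many constants. The *depth* $|u|$ of a constant is $0$, and $|f(u_1,\dots,u_m)|=1+\max(0,|u_1|,\dots,|u_m|)$. The *label* of a ground term is its root symbol if this is a Skolem symbol or a constant of $\mathcal R$, and is $*$ otherwise. An atom is *flat* if all its arguments are constants.

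### Triggers

A *trigger* $t$ for a rule $R(t)=B\to H$ assigns arbitrary ground terms to the variables of $B$. Its depth is the largest depth of these terms, or $0$ if there are none. We extend $t$ by $t(z)=f_z(t(\vec y))$, where $\vec y$ is the frontier, and say that $t$ *creates* $t(z)$. We put $\mathrm{in}(t)=t(B)$ and $\mathrm{out}(t)=t(H)$. Two facts are used repeatedly.

- **(F1)** The terms created by a trigger differ from each other, from all constants, and from its frontier values.
- **(F2)** Two triggers that create a common term have the same output.

### Chase termination

A set of facts $F$ is a finite set of flat atoms; variables in facts are treated as constants. A *derivation* from $F$ is a sequence of triggers, each of which has its input in the current atomset and adds its output, which must contain a new atom. The *skolem chase* $\mathrm{ch}(F)$ consists of $F$ and all atoms so obtained.

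The set $\mathcal R$ is *skolem-finite* if $\mathrm{ch}(F)$ is finite for every $F$. The restricted chase and the core chase then halt as well.

The *critical instance* $F^*$ consists of all atoms over the predicates of $\mathcal R$, its constants, and one more constant $*$. Sending all other constants to $*$ maps derived atoms into $\mathrm{ch}(F^*)$ and preserves depth. Hence $\mathcal R$ is skolem-finite iff the depth of terms in $\mathrm{ch}(F)$ is bounded independently of $F$ (Marnette 2009).

## 3 Known Acyclicity Notions

### Rule dependency

A rule $R'$ *depends* on $R$ if there are a set of facts $F$, a trigger $s$ for $R$ and a trigger $t$ for $R'$ such that

$$\mathrm{in}(s)\subseteq F,\quad \mathrm{in}(t)\subseteq F\cup\mathrm{out}(s),\quad \mathrm{in}(t)\not\subseteq F,\quad \mathrm{out}(t)\not\subseteq F\cup\mathrm{out}(s).$$

We write $R\to^+R'$ if a nonempty path of dependencies leads from $R$ to $R'$. A *component* is a strongly connected component of the dependency graph that contains a cycle. A rule set satisfies $Y^D$ if each of its components satisfies $Y$.

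This is the skolemized form of dependency (Cuenca Grau et al. 2013; Magka, Krötzsch and Horrocks 2013). Baget et al. phrase the last condition as non-satisfaction of the existential head. That version is not sound for the skolem chase, since $p(x)\to e(x,y),e(y,y),p(y)$ would not depend on itself.

### Position graphs with unifiers

The graph $PG^U$ of Baget et al. has a node $[a,j]$ for each place $j$ of each atom $a$ of a rule. Within a rule, edges lead from each body position of a frontier variable to its head positions and to all existential positions. We need the other edges only within a component $S$, since every cycle lies in one.

A *piece-unifier* of a body $B$ with a head $H$, renamed apart, is a substitution $\mu$ with $\mu(B')=\mu(H')$ for some $B'\subseteq B$ and $H'\subseteq H$. It must not identify an existential variable of $H'$ with a variable that occurs in both $B'$ and $B\setminus B'$. As usual, it must not identify it with a constant or with another variable of $H'$ either. Dropping this second requirement would only shrink the classes below.

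The *released* variables of a rule $R\in S$ form the least set with the following property. Whenever a body in $S$ has a piece-unifier with the head of $R$, released variables being counted as frontier variables, the existential variables of $H'$ are released. There is a *transition edge* from a head position $[h,j]$ to a body position $[b,j]$ with the same predicate if such a piece-unifier identifies their terms.

Released variables are those that the "agglomerated rules" of Baget et al. move to the frontier. We let the paths in their definition repeat rules and pass through rules that unify nothing. Otherwise the edges into the last $p$-atom would be lost in the following set, whose chase is infinite:

$$a(x)\to p(x,y);\quad p(u,v)\to q(v);\quad q(w)\to q'(w);\quad p(u',v'),q'(v')\to a(v').$$

We use the marking of super-weak acyclicity (Marnette 2009). For $R_z\in S$, let $\mathrm{Move}(z)$ be the least set of positions of $S$ that

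- contains the positions of $z$;
- is closed under the transition edges whose two atoms unify after skolemization;
- contains the head positions of a frontier variable whenever it contains all its body positions.

Write $z\rightsquigarrow z'$ if $\mathrm{Move}(z)$ contains all body positions of some frontier variable of $R_{z'}$. Then $swa^U$ holds if $\rightsquigarrow$ is acyclic. In the classification of Baget et al., $swa^U$ lies above $wa^U$, $fd^U$, $ar^U$, $ja^U$, $swa^D$ and acyclicity of the dependency graph.

For the refinement $U+$, consider a closed walk in $PG^U$ that starts at a position of $z$. It is *marked* if each of its positions lies in some $\mathrm{Move}(z')$ with $z\rightsquigarrow^* z'$. Suppose that its transition edges lead from $h_i$ to $b_{i+1}$ for $1\le i<\ell$, and take a fresh copy of the rule for each index. The walk is *compatible* if

- the equations $h_i=b_{i+1}$ have a most general unifier; and
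- whenever this unifier identifies the term at a position of some $b_i$ with a copy of an existential variable $z'$, that position is reachable in $PG^U$ from a position of $z'$ through no other existential position.

The class $swa^{U+}$ forbids marked compatible closed walks, and $wa^{U+}$ forbids all compatible closed walks. We explain after Proposition 1 why elementary cycles would not suffice.

### Notions that run the chase

A set is $mfa$ if no term of $\mathrm{ch}(F^*)$ has a Skolem symbol nested within itself. For $msa$, one replaces each existential variable $z$ by a fresh constant $c_z$ and saturates $F^*$. One draws an edge from $z$ to $z'$ if a match of the body of $R_{z'}$ sends a frontier variable to $c_z$, and requires this graph to be acyclic. Deciding $msa$ is EXPTIME-complete (Cuenca Grau et al. 2013).

### Other related work

Skolem-finiteness is decidable for linear rules (Calautti, Gottlob and Pieris 2015; see also Leclère et al. 2019) and for sticky rules (Calautti and Pieris 2019), by methods designed for those classes. Our proof of Theorem 4 borrows two of their ideas: following equality patterns, and replacing join values by a single constant.

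Bounding term depth by a ranking, with a polynomial bound on the least ranking, comes from the argument-restricted programs of Lierler and Lifschitz (2009). Describing terms by their top layers goes back to Sato and Tamaki (1984), and is related to the adornments of Greco and Spezzano (2010). Our construction is an abstract interpretation (Cousot and Cousot 1977) that ranks partial descriptions of whole triggers.

The conditions of Meier, Schmidt and Lausen (2009), Karimi, Zhang and You (2021), and Hanisch and Krötzsch (2024) concern the restricted chase. We claim no inclusion with them.

## 4 Ranked Acyclicity

We first describe one rule application together with the applications that feed it.

**Definition 1 (Step).** A *step* consists of a trigger $t$, its *conclusion*, and, for each body atom $b$ such that $t(b)$ is not flat, a trigger $s_b$ and a head atom $h_b$ of $R(s_b)$. The triggers $s_b$ are the *suppliers*. We require:

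- **(S1)** $t(b)=s_b(h_b)$ and $t(b)\notin\mathrm{in}(s_b)$;
- **(S2)** $\mathrm{out}(t)\not\subseteq\mathrm{in}(t)\cup\bigcup_b\big(\mathrm{in}(s_b)\cup\mathrm{out}(s_b)\big)$.

An *address* of length $l$ in a trigger $t$ is a word $\alpha=x\,i_2\cdots i_l$ that designates a subterm $t[\alpha]$. This subterm is found by starting from $t(x)$, where $x$ is a body variable, and descending into arguments $i_2,\dots,i_l$. Fix $d,k\ge1$. A *tuple* of $t$ is a sequence $\vec\alpha=(\alpha_1,\dots,\alpha_k)$ of addresses in $t$ of length at most $d$, possibly with repetitions.

**Definition 2 (View, ranking).** The *view* of $t$ at $\vec\alpha$ consists of $R(t)$, the tuple $\vec\alpha$, the labels of the terms $t[\alpha_i]$, and the equalities between these terms.

A *ranking* $r$ maps views to integers $\ge-1$. A trigger $t$ *respects* $r$ if $|t[\alpha_1]|\le r(v)$ whenever $v$ is the view of $t$ at a tuple $\vec\alpha$. The ranking is *closed* if, in every step whose suppliers respect it, the conclusion respects it too.

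**Definition 3 (Ranked acyclicity).** $\mathcal R\in rk(d,k)$ if $\mathcal R$ has a closed ranking. We put $rk_k=rk(k,k)$. A trigger has at most $2n^d$ addresses of length at most $d$, and we write $rk(d,\infty)$ for $rk(d,2n^d)$.

The value $-1$ forbids a view. Thus a ranking both excludes local configurations and bounds depth in those that remain.

**Example 1.** Consider the single rule $p(x,y,y)\to p(z,x,y),q(z)$, and let $d=k=1$. Give rank $0$ to the views with label $*$, rank $1$ to $x$ with label $f_z$, and rank $-1$ to $y$ with label $f_z$.

If a step has a supplier $s$, then $t(y)=s(x)=s(y)$. This term is a constant when $s$ respects the ranking, so $|t(x)|=1$. Hence the ranking is closed and the rule is in $rk_1$.

From $p(c,c,c)$, however, even the restricted chase creates $f_z(f_z(c,c),c)$. So the rule is neither $mfa$ nor $msa$. It depends on itself, and the first places of its two $p$-atoms form a marked compatible cycle. It is therefore not $msa^D$, $swa^U$ or $swa^{U+}$ either.

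**Example 2.** For constants $c_0,\dots,c_m$, take

$$R:\ q(x,i),q(y,i)\to p(z,i),\mathit{pair}(x,y,z),\qquad D_j:\ p(u_j,c_j)\to q(u_j,c_{j+1})\quad(0\le j<m).$$

These rules form one component and are neither guarded nor sticky. From two facts $q(c,c_0)$ and $q(c',c_0)$, the chase creates at least $2^{2^m}$ terms and nests $f_z$ to depth $m$.

For every $m\ge1$ the set is in $rk(1,2)$. Give rank $j+1$ to all views of $D_j$. For $R$, views whose first address is $i$ get rank $0$. Views at $(x,i)$ or $(y,i)$ get rank $j$ if $i$ has label $c_j$, and rank $0$ otherwise. The remaining views get rank $m$. This ranking is closed: a supplier of $q(u,c_{j+1})$ or of $p(u,c_j)$ that respects it ensures $|u|\le j+1$.

For comparisons with other notions, it is convenient to have a description without numbers. A set $X$ of triggers *covers* a trigger $s$ if, for each tuple $\vec\alpha$ of $s$, some $t\in X$ has the same view at $\vec\alpha$ and satisfies $|t[\alpha_1]|\ge|s[\alpha_1]|$.

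Let $A_0=\emptyset$, and let $A_{i+1}$ consist of the conclusions of all steps whose suppliers are covered by $A_i$. These sets increase. Let $A$ be their union.

**Lemma 1.** $\mathcal R\in rk(d,k)$ iff the triggers in $A$ have bounded depth. Moreover, $rk(d,k)\subseteq rk(d',k')$ whenever $d\le d'$ and $k\le k'$.

*Proof.* Let $r$ be closed. A trigger covered by triggers that respect $r$ also respects $r$. By induction, all of $A$ respects $r$, so its depth is bounded.

Conversely, suppose that $A$ has bounded depth. Let $r(v)$ be the largest $|t[\alpha_1]|$ over the triggers $t\in A$ that have view $v$, or $-1$ if there are none. A trigger that respects $r$ is covered by $A$. It has finitely many tuples, so it is covered by some $A_i$. Hence $r$ is closed.

Finally, covering for $(d',k')$ implies covering for $(d,k)$, since tuples can be padded by repetition. So $A$ can only shrink when the parameters grow. ∎

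**Theorem 1 (Soundness and completeness).** Every set in $rk(d,k)$ is skolem-finite. Conversely, if all terms in all chases $\mathrm{ch}(F)$ have depth less than $d$, then $\mathcal R\in rk(d,\infty)$. Hence $\bigcup_k rk_k$ is the class of skolem-finite sets.

*Proof.* Let $t$ be a trigger of a derivation. For each non-flat atom of $\mathrm{in}(t)$, take as supplier the trigger that first added it. Then (S1) holds, and so does (S2), because $t$ adds a new atom. By induction, every trigger of a derivation respects every closed ranking. Term depth is therefore bounded.

For the converse, let $T$ be the set of triggers whose input lies in some $\mathrm{ch}(F)$. They have depth less than $d$. If the suppliers of a step are in $T$, so is its conclusion: take the union of their sets of facts and add the flat input atoms. Also, $T$ is invariant under permutations of the constants outside $\mathcal R$.

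We claim that a trigger $s$ covered by $T$ belongs to $T$. If its body has no variables, its input is flat and the claim holds. Otherwise, list all its addresses of length at most $d$ in one tuple, and take $t\in T$ with the same view. An address of length $d$ carries a constant in $t$, hence also in $s$. So the tuple lists all addresses of $s$. The labels and equalities then show that $s$ and $t$ differ by a permutation of the constants outside $\mathcal R$. This proves the claim.

By induction $A\subseteq T$, and Lemma 1 applies. The last assertion follows by taking $k=2n^d$. ∎

We turn to the cost of the test. There are infinitely many steps, and the definition puts no bound on the values of a ranking. The next two lemmas remove these difficulties.

Call a term *visible* in a step if, for some trigger $s$ of the step, it is an argument of an atom of $\mathrm{in}(s)\cup\mathrm{out}(s)$ or it lies at an address of $s$ of length at most $d$. Call a term *hidden* if it is not visible but is an immediate argument of a visible term. Put

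$$N=n(4kn^{d+1})^k,\qquad L=6n^{d+1},\qquad M=(N+1)(L+1).$$

There are at most $N$ views. A step has at most $2n$ triggers, each contributing at most $3n^d$ visible terms. So it has at most $L$ visible terms and at most $nL$ hidden terms.

**Lemma 2 (Replacing hidden terms).** Given a step, choose a number $\eta(u)\ge0$ and a distinct fresh constant $c_u$ for each hidden term $u$. Let $\varphi(u)$ be the term of depth $\eta(u)$ obtained from $c_u$ by iterating $w\mapsto f(w,\dots,w)$, where $f$ is a fixed Skolem symbol of positive arity. On visible terms, let $\varphi$ keep the root symbol and act recursively on the arguments.

Applying $\varphi$ to the values of all triggers gives a step. Each trigger keeps its addresses of length at most $d$, together with their labels and equalities.

*Proof.* The symbol $f$ exists if there is a hidden term. We first show that $\varphi$ is injective. If $u$ is hidden and $c_u$ occurs in $\varphi(w)$, then $\varphi(u)$ is a subterm of $\varphi(w)$, and a proper one unless $w=u$. So no other term has the image of $u$. Two visible terms with the same image have the same root and, by induction, the same arguments.

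A term $s(z)$ created by a trigger $s$ of the step is visible, and so are its arguments. Hence the new trigger creates $\varphi(s(z))$. Inputs and outputs are thus transformed argument by argument, by an injective map that preserves root symbols. This preserves flatness, (S1) and (S2). The assertion on addresses follows by induction on their length, since all terms met along them are visible. ∎

If $\eta(u)=|u|$ for all $u$, then $\varphi$ also preserves depths. We call the resulting step *reduced*.

**Lemma 3 (Small ranks).** If $\mathcal R\in rk(d,k)$, then some closed ranking has all its values below $M$.

*Proof.* Take a closed ranking $r$ whose sum of values is minimal, and suppose that some value is at least $M$. Split $\{0,\dots,M-1\}$ into $N+1$ intervals of $L+1$ integers. One of them, say $[a,a+L]$, contains no value of $r$. Obtain $r'$ by subtracting $1$ from every value above $a+L$.

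By minimality, $r'$ is not closed. Take a step whose suppliers respect $r'$ and whose conclusion $t$ does not. The conclusion does respect $r$. So it has a view $v$, at some tuple $\vec\alpha$, with

$$|t[\alpha_1]|=r(v)>a+L.$$

Starting from $w_0=t[\alpha_1]$, repeatedly pass to a deepest argument. This gives $L+1$ distinct terms $w_0,\dots,w_L$, all of depth greater than $a$. They cannot all be visible. The first one that is not visible, say $u$, is hidden.

Apply Lemma 2 with $\eta(u)=|u|+1$, and with $\eta(w)=|w|$ for the other hidden terms. The depth of $w_0$ grows by $1$, so the new conclusion does not respect $r$.

Any visible term gains at most $1$ in depth, and it gains only if its depth exceeds $|u|>a$. Suppose that a term that gains is at the first address of a view $v'$ of a supplier. Then $r(v')\ge r'(v')>a$. Hence $r(v')>a+L$, and $r(v')=r'(v')+1$. So the new suppliers respect $r$, which contradicts the closedness of $r$. ∎

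**Theorem 2 (Complexity).** For all fixed $d,k\ge1$, deciding $rk(d,k)$ is coNP-complete. Deciding $rk(d,\infty)$ takes deterministic time $2^{n^{O(d)}}$.

*Proof.* Start with $r\equiv-1$. While all values of $r$ are below $M$, look for a step whose suppliers respect $r$ and whose conclusion does not. If there is none, accept. Otherwise raise $r$ just enough for the conclusion to respect it. Reject when a value reaches or exceeds $M$.

Whatever steps are chosen, $r$ stays pointwise below every closed ranking. Rejection is therefore correct by Lemma 3, and acceptance is correct by definition. There are at most $NM+1$ rounds.

By Lemma 2, it suffices to look for reduced steps. The suppliers have depth less than $M$, so the conclusion and all hidden terms have depth at most $M$. Up to the names of constants, such a step is specified by

- the root symbols and argument pointers of at most $L$ visible terms;
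- at most $nL$ numbers $\eta(u)\le M$;
- the rules, the chosen head atoms, and a pointer for each variable of each trigger.

Its terms form a directed acyclic graph with at most $L+nL(M+1)$ nodes. All required conditions can be checked on this graph in time polynomial in $M$.

For fixed $d$ and $k$, the number $M$ is polynomial in $n$. A rejecting run can then be guessed and verified in polynomial time, which gives membership in coNP. For $k=2n^d$ we have $\log M=n^{O(d)}$. A specification then has $n^{O(d)}$ bits, and all specifications can be enumerated in the stated time.

For hardness, let $G$ be a connected graph with vertices $x_1,\dots,x_m$, where $m\ge2$. Take one rule, whose body has an atom $e(x_i,x_j)$ for each edge of $G$ and whose head is

$$\{e(z_i,z_j)\mid 1\le i,j\le3,\ i\ne j\}\cup\{\mathit{link}(x_1,z_1)\}.$$

If $G$ is 3-colourable, each created triangle triggers the creation of a deeper one, so the rule is not skolem-finite.

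Suppose that $G$ is not 3-colourable. In any step, each input atom of the conclusion is flat or has the form $e(f_{z_i}(u),f_{z_j}(u))$ with $i\neq j$. By connectivity, all these atoms are of the same kind, and the second kind would give a 3-colouring. So all triggers in $A$ have depth $0$, and the rule is in $rk(d,k)$. ∎

Baget et al. leave the complexity of entailment for their classes to future work. For the ranked classes it is the same as for weak acyclicity.

**Corollary 1.** For fixed $k$, entailment of Boolean conjunctive queries under $rk_k$ is 2EXPTIME-complete in combined complexity.

*Proof.* By Lemma 3 and the proof of Theorem 1, chase terms have depth at most $M$. So $\mathrm{ch}(F)$ has at most $(\|F\|+n)^{n^{O(M)}}$ atoms, where $\|F\|$ is the size of $F$. It can be built and queried in doubly exponential time. Hardness holds for weakly acyclic rules (Calì, Gottlob and Pieris 2012), which are in $rk_1$ by Theorem 3 below. ∎

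## 5 Extending the Known Notions

### The first level

Rankings mention neither dependencies nor piece-unifiers. We show that the information in both is nevertheless recovered with $d=k=1$.

Call a trigger $t$ *regular* if the following hold whenever a body variable $x$ has a value with label $f_z$:

1. $R_z\to^+R(t)$;
2. if $R_z$ and $R(t)$ are in the same component, then $z$ is released and all body positions of $x$ are in $\mathrm{Move}(z)$.

**Lemma 4.** Consider a step with conclusion $t$ whose suppliers are regular.

- (a) $R(s)\to^+R(t)$ for every supplier $s$.
- (b) If $R(s_b)$ and $R(t)$ are in the same component, then the existential variables of $h_b$ are released, and there is a transition edge from $[h_b,j]$ to $[b,j]$ for every $j$.
- (c) $t$ is regular.

Consequently, for all $d$ and $k$, every trigger covered by $A$ is regular.

*Proof.* We begin with an observation. Suppose that a term $s(z)$ created by a supplier $s$ is an argument of an atom of $\mathrm{in}(t)\setminus\mathrm{out}(s)$. That atom has a supplier $s'$, which does not create $s(z)$, by (F2). So $s(z)$ is a frontier value of $s'$. Regularity gives $R(s)\to^+R(s')$. Moreover, the maximal depth of a frontier value is larger for $s'$ than for $s$.

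(a) We use descending induction on this maximal depth, over the finitely many suppliers. If the observation applies to $s=s_b$, the induction hypothesis for $s'$ gives the result. Otherwise we show that $R(t)$ depends directly on $R(s)$.

Choose an injection $u\mapsto\bar u$ from ground terms to constants that fixes the constants of $\mathcal R$. Apply it to atoms argument by argument, and put

$$F=\overline{\mathrm{in}(s)}\ \cup\ \overline{\mathrm{in}(t)\setminus\mathrm{out}(s)}.$$

Define $s^\circ(x)=\overline{s(x)}$ on body variables. Let $\psi$ send each term $s(z)$ created by $s$ to $s^\circ(z)$, and every other term $u$ to $\bar u$. Define $t^\circ(x)=\psi(t(x))$ on body variables.

Clearly $\mathrm{in}(s^\circ)\subseteq F$. By (F1), $\mathrm{out}(s^\circ)=\psi(\mathrm{out}(s))$. Since the observation does not apply, $\mathrm{in}(t^\circ)\subseteq F\cup\mathrm{out}(s^\circ)$.

The atom $t^\circ(b)$ is not in $F$. Indeed, either it is not flat, or it equals $\overline{t(b)}$, where $t(b)\in\mathrm{out}(s)\setminus\mathrm{in}(s)$ by (S1).

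Finally, substituting $u$ for each $\bar u$ turns $s^\circ,t^\circ$ into $s,t$, and maps $F$ into $\mathrm{in}(s)\cup\mathrm{in}(t)$. Hence $\mathrm{out}(t^\circ)\subseteq F\cup\mathrm{out}(s^\circ)$ would contradict (S2).

(b) Let $s=s_b$. Let $B'$ consist of the body atoms that $t$ maps into $\mathrm{out}(s)$, and let $H'$ consist of the head atoms that $s$ maps into $t(B')$. Let $\mu$ identify the terms of $B'$ and $H'$ that have equal values under $t$ and $s$, respectively. Then $\mu(B')=\mu(H')$ and $\mu(b)=\mu(h_b)$. By (F1), no existential variable is identified with a constant or with another variable of $H'$.

Suppose that an existential variable $z$ is identified with a variable that also occurs outside $B'$. By the observation, $s(z)$ is a frontier value of a supplier $s'$. With (a), we get $R(s)\to^+R(s')\to^+R(t)$. So $R(s')$ lies in the same component, and $z$ is released because $s'$ is regular.

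Thus $\mu$ is a piece-unifier when released variables count as frontier variables. This gives both assertions.

(c) Let $t(x)$ have label $f_z$, and let $[b,j]$ be any body position of $x$. The term at $[h_b,j]$ is either $z$, or a frontier variable whose value under $s_b$ has label $f_z$. So $R_z=R(s_b)$ or $R_z\to^+R(s_b)$, and (a) gives condition 1.

If $R_z$ and $R(t)$ share a component, then $R(s_b)$ lies in it too. In both cases $z$ is released and $[h_b,j]\in\mathrm{Move}(z)$: use (b) in the first case and the regularity of $s_b$ in the second. By (b) and (S1), $[b,j]\in\mathrm{Move}(z)$.

Regularity concerns the label of one variable at a time, so it passes from a set of triggers to those that it covers. The last assertion follows by induction on the sets $A_i$. ∎

Write $z\prec z'$ if some trigger in $A$ for $R_{z'}$ has a frontier value with label $f_z$.

**Lemma 5.** If $\mathcal R\notin rk(d,k)$, then $\prec$ has a cycle, and the rules of this cycle lie in one component.

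*Proof.* Suppose that $\prec$ is acyclic. Let $\mathrm{ht}(z)$ be the number of variables on a longest $\prec$-path ending in $z$. We show by induction that, in every trigger of $A_i$, a value with label $f_z$ has depth at most $\mathrm{ht}(z)$. This bound passes to the triggers covered by $A_i$.

In the conclusion of a step, such a value is a frontier value of a supplier or is created by a supplier. In the first case the bound is inherited. In the second, since the supplier is covered, each argument is a constant or has a label $f_{z'}$ with $z'\prec z$. The bound follows.

By Lemma 1, this contradicts the hypothesis. The assertion on components is condition 1 of regularity. ∎

**Theorem 3.** $swa^U\subsetneq rk_1$, and $rk_1\not\subseteq mfa$.

*Proof.* If $\mathcal R\notin rk_1$, take the cycle of Lemma 5. By condition 2 of regularity, it is a cycle of $\rightsquigarrow$. This proves the inclusion. Example 1 gives the other assertions. ∎

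### Higher levels

Call $\mathcal R$ *$k$-narrow* if each rule has at most $k$ frontier variables or has only predicates of arity at most $k$ in its head. Every set of arity at most $k$ is $k$-narrow.

A set is *linear* if each body is a single atom. For a constant-free *sticky* set (Calì, Gottlob and Pieris 2012), call *persistent* the body variables that the sticky marking leaves unmarked. We use only the following two properties.

- **(K1)** A variable that occurs twice in a body is persistent.
- **(K2)** A persistent variable $x$ occurs in every head atom $h$ of its rule. Every body atom of $\mathcal R$ with the predicate of $h$ has a persistent variable at one of the places where $h$ has $x$.

When the test fails on a narrow set, we can follow a deep term backwards without losing information about the atoms that carry it. Call two ground atoms *similar* if they have the same predicate, the same label at each place, and the same equalities between places.

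**Definition 4 (Thread).** A *thread* is a sequence $t_1,\dots,t_\ell$ of triggers in $A$. Each $t_i$ comes with a body atom $b_i$ and a variable $x_i$ of $b_i$. For $i<\ell$ it also comes with a head position $[h_i,j_i]$ of $R(t_i)$, such that:

- **(T1)** $t_i(h_i)$ and $t_{i+1}(b_{i+1})$ are similar;
- **(T2)** some step with conclusion $t_{i+1}$ and regular suppliers supplies $b_{i+1}$ through the head atom $h_i$ of $R(t_i)$;
- **(T3)** $x_i$ is a frontier variable, the term at $[b_{i+1},j_i]$ is $x_{i+1}$, and the term at $[h_i,j_i]$ is either $x_i$ or an existential variable.

If that term is existential, we call $i$ a *creation*.

**Lemma 6.** If $\mathcal R$ is $k$-narrow and not in $rk(1,k)$, then there are threads with arbitrarily many creations.

*Proof.* Let $t\in A_i$, and let $x$ occur in its body atom $b$. We show by induction on $i$ that some thread ending with $t,b,x$ has at least $|t(x)|-1$ creations. Lemma 1 then gives the result.

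If $|t(x)|\le1$, a thread of length one suffices. Otherwise $t(b)=s(h)$ for a supplier $s$, in a step whose suppliers are covered by $A_{i-1}$. Let $j$ be a place of $x$ in $b$. If the term at $[h,j]$ is a frontier variable, call it $y$; then $|s(y)|=|t(x)|$. If it is existential, choose a frontier variable $y$ with $|s(y)|=|t(x)|-1$.

By narrowness, $y$ and the frontier variables of $h$ are at most $k$ variables in total. List them in a tuple that starts with $y$. Some $t'\in A_{i-1}$ has the same view as $s$ at this tuple, and satisfies $|t'(y)|\ge|s(y)|$. By (F1), $t'(h)$ is similar to $s(h)$. Apply the induction hypothesis to $t'$, $y$ and a body atom containing $y$, and append $t,b,x$. ∎

**Theorem 4.** A $k$-narrow set $\mathcal R$ is in $rk(1,k)$, and hence in $rk_k$, in each of the following cases:

1. $\mathcal R$ is $msa^D$;
2. $\mathcal R$ is $swa^{U+}$;
3. $\mathcal R$ is linear and skolem-finite;
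4. $\mathcal R$ is sticky, constant-free and skolem-finite.

*Proof.* We assume $\mathcal R\notin rk(1,k)$ and refute each case.

*Case 1.* Let $S$ be the component given by Lemma 5, and let $I$ be the saturated instance in the $msa$ test for $S$. Let $\lambda$ send a term with label $f_z$, where $R_z\in S$, to $c_z$. Let it fix the constants of $S$ and send every other term to $*$.

We show by induction that $\lambda(\mathrm{in}(t))\subseteq I$ for all $t\in A_i$ with $R(t)\in S$. This implies $\lambda(\mathrm{out}(t))\subseteq I$ as well.

If $\lambda(t(b))$ contains no constant $c_z$, it belongs to the critical instance. Otherwise $R(s_b)\in S$, by Lemma 4(a) and the regularity of $s_b$. If $h_b$ has no frontier variable, then $\lambda(t(b))$ is obtained by applying this rule to the critical instance. If it has some, they fit into one tuple. So some $t'\in A_{i-1}$ for the same rule gives them the same labels as $s_b$, and $\lambda(t(b))=\lambda(t'(h_b))\in I$.

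The cycle of $\prec$ is therefore a cycle in the $msa$ test for $S$.

*Case 2.* Take a thread with more than $n$ creations. Two creations $p<q$ have the same head position, which holds a variable $z$. By (T2) and Lemma 4, the rules of $t_p,\dots,t_q$ lie in one component, and

$$[h_p,j_p],\ [b_{p+1},j_p],\ [h_{p+1},j_{p+1}],\ \dots,\ [b_q,j_{q-1}],\ [h_q,j_q]$$

is a closed walk in $PG^U$.

Let $p<i\le q$, and let $z'$ be the variable of the last creation before $i$. By (T1) and (T3), $t_i(x_i)$ has label $f_{z'}$. By regularity, all body positions of $x_i$ are in $\mathrm{Move}(z')$. Hence $[h_i,j_i]$ is in $\mathrm{Move}(z')$, or is a position of some $z''$ with $z'\rightsquigarrow z''$. By induction on $i$, the walk is marked.

Give each term in the $i$-th rule copy the label of its value under $t_i$. By (T1), the equations $h_i=b_{i+1}$ only relate terms with equal labels. They never equate distinct constants, so they have a most general unifier.

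If this unifier identifies a body term with a copy of an existential variable $z'$, that term has label $f_{z'}$. Its position is then in $\mathrm{Move}(z')$, by regularity. By the definition of $\mathrm{Move}$, it is reachable from a position of $z'$ through no other existential position. So the walk is compatible.

*Cases 3 and 4.* It suffices to find segments $t_p,\dots,t_q$ of threads with arbitrarily many creations, and triggers $t'_p,\dots,t'_q$ for the same rules, such that

$$t'_i(h_i)=t'_{i+1}(b_{i+1})\qquad(p\le i<q)$$

and all other input atoms are flat. These triggers are then applicable in a single chase. By (T3), $|t'_q(x_q)|$ is at least the number of creations in $[p,q)$, so $\mathcal R$ is not skolem-finite.

In the linear case, use a whole thread. We maintain that $t'_i$ and $t_i$ satisfy the same equalities among body variables and constants of $\mathcal R$. Obtain $t'_1$ from $t_1$ by replacing its non-constant values injectively with fresh constants.

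By (F1), the invariant for $i$ implies that $t'_i(h_i)$ and $t_i(h_i)$ have the same equalities between places, and the same constants of $\mathcal R$ at the same places. By (T1), so does $t_{i+1}(b_{i+1})$. Hence $b_{i+1}$ matches $t'_i(h_i)$. This defines $t'_{i+1}$ and preserves the invariant.

In the sticky case, let $U_i$ be the set of values under $t_i$ of the persistent variables of $b_i$. Similarity gives a bijection $\beta_i$ from the arguments of $t_i(h_i)$ to those of $t_{i+1}(b_{i+1})$. By (K2), $\beta_i(U_i)\subseteq U_{i+1}$. The sizes of the sets $U_i$ are thus nondecreasing and at most $n$. So there are segments with arbitrarily many creations on which $\beta_i(U_i)=U_{i+1}$.

On such a segment we maintain that $t'_i(y)=*$ whenever the body variable $y$ does not occur in $b_i$, or $t_i(y)\in U_i$. Let $t'_p$ send all body variables to $*$.

Suppose that $t_{i+1}(b_{i+1})$ has an element of $U_{i+1}$ at place $j$. Then $t_i(h_i)$ has an element of $U_i$ there, which is a frontier value by (K2). By (F1), the term at $[h_i,j]$ is a frontier variable, so $t'_i(h_i)$ has $*$ at place $j$.

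By (K1), this applies to all places of repeated variables of $b_{i+1}$. Hence $b_{i+1}$ matches $t'_i(h_i)$. Extend this match to $t'_{i+1}$ by sending the remaining variables to $*$. The invariant is preserved. A variable that $b_{i+1}$ shares with another body atom is persistent, so it is sent to $*$, and the other input atoms are flat. ∎

**Theorem 5 (Strictness).** For every $k\ge1$, some constant-free linear set is in $rk(1,k+1)$, but is neither in $mfa$ nor in $rk(d,k)$ for any $d$. In particular, $rk_k\subsetneq rk_{k+1}$.

*Proof.* Let $e$ and $e'$ have arity $k+1$, and take

$$\begin{aligned}
R_0&:\ a(u)\to e(u,z,\dots,z),\ e(z,u,z,\dots,z),\ \dots,\ e(z,\dots,z,u),\\
R_1&:\ e(x_0,\dots,x_k)\to e'(x_0,\dots,x_k),\\
R_2&:\ e'(y,\dots,y)\to a(y).
\end{aligned}$$

Every atom produced by $R_0$ has two distinct arguments. So $R_2$ only applies to constants, and these rules are skolem-finite. Add the rule of Example 1, which uses other predicates. The resulting set is linear, skolem-finite, $(k+1)$-narrow and not $mfa$. By Theorem 4, it is in $rk(1,k+1)$.

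Now consider $A$ for the parameters $(d,k)$. It contains the trigger $u\mapsto c$ for $R_0$, where $c$ is a constant. Suppose that it contains $u\mapsto w$. Then, for each $i$, it contains the trigger for $R_1$ that sends $x_i$ to $w$ and the other variables to $f_z(w)$.

These triggers cover the one that sends all variables to $f_z(w)$, because every tuple omits some $x_i$. Two more steps put first $y\mapsto f_z(w)$ and then $u\mapsto f_z(w)$ into $A$. Conditions (S1) and (S2) hold throughout, since the predicates concerned are distinct. So $A$ has unbounded depth. ∎

### Unbounded arity

The next result shows that case 2 of Theorem 4 needs a restriction such as narrowness, unless NP = PSPACE.

**Proposition 1.** For rules with constants and unbounded arity, every class between $wa^{U+}$ and skolem-finite is PSPACE-hard.

*Proof.* Take a deterministic machine that works on $m$ cells, with initial tape $\vec w$, initial state $q_0$ and accepting state $q_f$. Use tape symbols and pairs (state, head position) as constants. For each head position $i$, and each transition that stays on the tape, take the rules

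$$\begin{aligned}
\mathit{start}(u)&\to \mathit{conf}(z,(q_0,1),\vec w),\ \mathit{link}(u,z),\\
\mathit{conf}(x,(q,i),y_1,\dots,\sigma,\dots,y_m)&\to \mathit{conf}(x,(q',i'),y_1,\dots,\sigma',\dots,y_m),\\
\mathit{conf}(x,(q_f,i),\vec y)&\to \mathit{start}(x).
\end{aligned}$$

Here $\sigma$ and $\sigma'$ are the symbols read and written in cell $i$. If the machine accepts, the chase from $\mathit{start}(c)$ is infinite.

Conversely, a closed walk from a position of $z$ must pass through rules of the second kind until it reaches one of the third kind. The equations along this part of the walk force the successive configurations of the run on $\vec w$. If the machine does not accept, they have no solution, and $wa^{U+}$ holds. ∎

Suppose that the machine accepts, but uses some transition twice at the same cell. Then every compatible walk repeats a position of the corresponding rule. Forbidding only compatible *elementary* cycles would thus accept a non-terminating set. Under either reading of "cycle", the refinement $U+$ cannot be both sound and in coNP unless NP = PSPACE.

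**Corollary 2.** The class $rk(1,\infty)$ is decidable in EXPTIME and strictly contains $msa^D\cup swa^{U+}$. The class $rk(n+1,\infty)$ is decidable in 2EXPTIME and strictly contains $mfa$. Both contain all skolem-finite sets that are linear, or sticky and constant-free.

*Proof.* Every set is $n$-narrow, so Theorem 4 and Lemma 1 apply. The chase of an $mfa$ set has depth at most $n$, so Theorem 1 applies. The time bounds come from Theorem 2, and strictness from Example 1. ∎

## 6 Further Refinements

Some triggers are never applied by the restricted chase, or in the presence of negation. Rankings can take advantage of this. The parametrization below is in the spirit of the common framework for $mfa$-like conditions of Gerlach (2026).

**Definition 5 (Filter).** A *filter of depth $d$* is a set $\Phi$ of triggers in which membership depends only on the rule and on the labels and equalities at the addresses of length at most $d$. The class $rk^\Phi(d,k)$ is defined like $rk(d,k)$, using only the steps that contain no trigger of $\Phi$.

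Clearly $rk(d,k)\subseteq rk^\Phi(d,k)$.

**Proposition 2.** Let $\Phi$ be a filter of depth $d$.

1. If $\mathcal R\in rk^\Phi(d,k)$, the derivations that avoid $\Phi$ have bounded term depth, and hence are finite.
2. If these derivations only produce terms of depth less than $d$, then $\mathcal R\in rk^\Phi(d,\infty)$.
3. The two upper bounds of Theorem 2 remain valid if membership in $\Phi$ is decidable in polynomial time and in time $2^{n^{O(d)}}$, respectively.

*Proof.* The steps extracted from a derivation in the proof of Theorem 1 only use triggers of that derivation. This gives 1.

For 2, define $A$ from the permitted steps; Lemma 1 is unchanged. In the proof of Theorem 1, let $T$ consist of the triggers outside $\Phi$ whose input is derivable without $\Phi$. This set is closed under permitted steps and under permutations of the constants outside $\mathcal R$. The same argument shows that a trigger outside $\Phi$ that is covered by $T$ belongs to $T$. Hence $A\subseteq T$.

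For 3, the transformation of Lemma 2 preserves membership in $\Phi$ in both directions. So Lemma 3 and the algorithm carry over, with one additional test for each trigger. ∎

### The restricted chase

For constant-free rules, Carral, Dragoste and Krötzsch (2017) define *blocked* triggers and restricted model-faithful acyclicity ($rmfa$). We use three facts from their work, for rules without disjunction.

- A restricted chase that gives priority to Datalog rules never applies a trigger that is blocked once all constants are replaced by $*$.
- A set is $rmfa$ if closing $F^*$ under the unblocked triggers nests no Skolem symbol within itself.
- Blocking is decided by saturating a set of facts with the Datalog rules and testing the head on the result. This set has size polynomial in $n$ and in the size of the trigger, written as a tree.

Let $\Phi$ consist of the triggers of depth at most $n$ that are blocked after this replacement. It is a filter of depth $n+1$.

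**Corollary 3.** On constant-free rules, $rk^\Phi(n+1,\infty)$ ensures termination of the Datalog-first restricted chase, is decidable in 2EXPTIME, and strictly contains $rmfa$.

*Proof.* When nulls are named by Skolem terms, such a chase is a derivation that avoids $\Phi$. Triggers of depth at most $n$ have exponential size, so blocking can be tested in exponential time. The first two assertions follow from Proposition 2.

Let $\mathcal R$ be $rmfa$. We show by induction that replacing constants by $*$ maps every derivation that avoids $\Phi$ into the closure defining $rmfa$, whose depth is at most $n$. The next trigger has depth at most $n$ by the induction hypothesis. It is not in $\Phi$, so its image is unblocked, and the image of its output lies in the closure. Proposition 2(2) now gives the inclusion.

The rule of Example 1 is not $rmfa$, because an actual restricted chase nests $f_z$ within itself. ∎

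### Nonmonotonic negation

Consider skolemized rules with safe negative bodies, and count the constants of these bodies among those of $\mathcal R$. Following the self-blocking rules of Baget et al., let $\Phi$ consist of the triggers $t$ that map some negative body into $\mathrm{in}(t)\cup\mathrm{out}(t)$. This is a polynomial-time filter of depth 1, hence of every depth.

No such trigger contributes to a stable model. By Proposition 2, for each fixed $k$, the condition $rk^\Phi(k,k)$ on the positive parts of the rules is in coNP and ensures that all stable models are finite.

## 7 Conclusion

Ranking the views of triggers gives a strict hierarchy of termination conditions. It starts above $swa^U$, has the same worst-case complexity at each fixed level, and reaches every skolem-finite set. With growing parameters, the same test strictly extends $msa^D$ and $mfa$ within their complexity bounds.

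The size of our certificates for $rk_k$ is $n^{O(k^2)}$, and we have not evaluated the test on ontologies. It remains to find out which levels are needed in practice, and whether richer views make the test exact on guarded rules.
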